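# Laws of Large Numbers for Updated Non-additive Probabilities

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** Dow and Werlang(1993) proved a strong law of large numbers for the lower envelope of a set of iid probabilities. For binomial trials they showed that Dempster-Shafer updating on the sample average learns the true mean, and they conjectured the same for all bounded variables. We settle the conjecture and find what holds in its place. The updated belief about the long-run average concentrates at the true mean, for every set of distributions containing the true one, if and only if the true distribution has finite entropy. The updated belief about the next draw behaves differently. For a given finite set of payoffs, the conjecture holds for all sets of distributions if and only if the payoff differences are linearly independent over the rationals. For finitely many outcomes and a compact convex set of positive distributions, we compute the limit of the updated beliefs under an interiority or uniqueness condition. For such sets and integer payoffs, the uncertainty disappears if and only if the mean identifies the true distribution. Under nondegeneracy conditions, this criterion extends to arbitrary bounded variables with a rounded average. Finally, among the Gilboa-Schmeidler rules defined by finitely many trials, only Dempster-Shafer learns in binomial trials.

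## 1. Introduction

This paper asks what a decision maker facing *Knightian uncertainty* learns from a sample average. Take an urn of the kind made famous by Ellsberg(1961), but with three colours, and a ticket that pays −1, 0 or 1 according to the colour drawn. The decision maker knows only that each colour makes up at least a quarter of the urn. In fact the three are equally frequent. Balls are drawn with replacement, and she is told the average payoff so far, which tends to 0. One would expect her valuation of the next ticket to tend to 0 as well. We shall see that, under the Dempster-Shafer rule, it tends to $(2-\sqrt6)/8\approx-0.056$.

Beliefs are represented here by a non-additive probability, and payoffs are evaluated by the Choquet integral, as in Schmeidler(1989). Dow and Werlang(1993) separated two situations.

*Experiment (1):* all draws come from one urn of unknown composition.

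*Experiment (2):* the composition may change from each draw to the next.

They proved a strong law for each experiment (their Theorems 5 and 4, respectively). For experiment (1) with two outcomes, they went on to prove that the updated expectation of the next draw has the same limit as the sample average (their Theorem 6). They conjectured that this holds for all bounded variables, and asked which other updating rules of Gilboa and Schmeidler(1993) have the property.

The strong law has since been extended by Marinacci(1999), Maccheroni and Marinacci(2005), de Cooman and Miranda(2008) and Terán(2014), among others. These results concern beliefs held before any observation. Learning has mostly been studied with priors updated by Bayes' rule on the whole sample. Marinacci(2002) and Marinacci and Massari(2019) give conditions under which the uncertainty then fades. Epstein and Schneider(2007) show that it can persist when some features of the urn keep changing. Zimper(2011) finds persistence for neo-additive capacities, and Cheng(2023) selects states by comparison with the sample mean. Weighting models by their relative likelihood, as happens below, is the basis of the decision criteria of Cattaneo(2005, 2013). We know of no earlier resolution of the conjecture.

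We first prove a strong law for the *updated* probability, in a model containing both experiments, under an entropy condition (Theorem 1). In experiment (1) that condition is necessary and sufficient for learning the long-run average whatever the set of distributions. It also makes the conjecture true for maximum likelihood updating (Theorem 2).

We then turn to the next draw. For finitely many outcomes and a compact convex set of positive distributions, Theorem 3 gives the limit of the updated beliefs when the limiting sample moments are interior or single out one distribution. The true distribution need not belong to the set. Theorem 4 determines the finite sets of payoffs for which the conjecture is true. With integer payoffs and sets as in Theorem 3, it also shows that the uncertainty disappears with probability one only if the set is a point or a segment, as it is in binomial trials.

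The reason is as follows. Distributions with the right mean all explain the average about equally well. In the integer case each one keeps a weight inversely proportional to its standard deviation, and a variance identity shows that these weights never suffice to remove the uncertainty. Theorem 5 carries this over to arbitrary bounded variables, for rounded averages, an interior mean and variances bounded away from zero. Theorem 6 answers the question about updating rules, for rules defined by finitely many trials.

## 2. Laws of Large Numbers after Updating

Only the payoffs matter, so we let $X_1,X_2,\dots$ be the coordinates of $[a,b]^\infty$ and $S_k$ the average of the first $k$. A *distribution* is a Borel probability $p$ on $[a,b]$. We write $m(p)$, $\sigma(p)$ and $F_p$ for its mean, standard deviation and distribution function, and $p^\infty=p\otimes p\otimes\cdots$.

**Definition** Let $\mathcal U$ be a nonempty family of nonempty sets of distributions. Let $P(A)$ and $\bar P(A)$ be the infimum and supremum of $q(A)$ over all products $q=p_1\otimes p_2\otimes\cdots$ whose factors lie in one and the same member of $\mathcal U$.

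If $\mathcal U$ has a single member, $P$ is the Gilboa-Schmeidler product that describes experiment (2). If $\mathcal U$ consists of the singletons of a set $C$, we have experiment (1), and we write
$$Q(A)=\inf_{p\in C}p^\infty(A),\qquad \bar Q(A)=\sup_{p\in C}p^\infty(A).$$
This envelope is the object computed in the proof of Dow and Werlang's Theorem 6. Their requirement of a convex core made only of iid probabilities has to be read in this way, because a proper mixture of two distinct iid probabilities is not iid. We do not assume that $P$ or $Q$ is convex.

**Definition** If $\bar P(B)>0$, the *Dempster-Shafer update* is
$$\bar P(A|B)=\bar P(A\cap B)/\bar P(B),\qquad P(A|B)=1-\bar P(A^c|B).$$
Conditioning on $S_k$ means that $B$ is the event that $S_k$ takes its observed value. In experiment (1), the updated *lower* and *upper expectations* of a variable $Z$ with values in $[a,b]$ are the Choquet integrals
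$$\underline E[Z|B]=b-\int_a^b\bar Q(Z\le t|B)\,dt,\qquad \overline E[Z|B]=a+\int_a^b\bar Q(Z>t|B)\,dt .$$

The conjecture states that $\underline E[X_{k+1}|S_k]$ converges to $\lim S_k$ with $Q$-probability one, that is, $p^\infty$-almost surely for every $p\in C$.

Let $A^{(k)}$ be the event $\{(X_{k+1},X_{k+2},\dots)\in A\}$. If $B$ depends on the first $k$ draws, independence under each $p^\infty$ gives
$$\bar Q(A^{(k)}|B)=\sup_{p\in C}R_k(p)\,p^\infty(A),\qquad R_k(p)=p^\infty(B)/\bar Q(B).\tag{1}$$

**Definition** A set $C$ has *finite entropy* if finitely or countably many points $z_1,z_2,\dots$ carry every $p\in C$, and
$$\int_0^\infty\sup_{p\in C}p(\{z_j:\log j>t\})\,dt<\infty .$$

This is automatic with finitely many outcomes. For a single $p$ it says that the Shannon entropy $H(p)$ is finite, where $H(p)=\infty$ unless $p$ is purely atomic. Indeed, listing the atoms by decreasing mass gives $p(z_j)\le1/j$, so $\sum p(z_j)\log j\le H(p)$. Conversely, Gibbs' inequality gives $H(p)\le\sum p(z_j)\log(\pi^2j^2/6)$.

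The first auxiliary result says that the observed average is never exponentially unlikely. For iid draws this is a known fact about random walks on abelian groups (see Kaimanovich and Vershik(1983)).

**Lemma 1** Let $q^*$ be a product whose factors lie in a set $C^*$ of finite entropy. Let $L_k$ be the $q^*$-probability of the observed value of $S_k$. Then $k^{-1}\log L_k\to0$, $q^*$-almost surely.

**Proof.** Fix $\varepsilon>0$, and let $j_i$ be the index with $X_i=z_{j_i}$. The variables $\log j_i$ are independent, and all are stochastically dominated by one integrable variable $\xi$. Choose $N\ge1$ with $E[\xi;\xi>\log N]<\varepsilon$. Couple the $\log j_i$ with iid copies of $\xi$ that dominate them. The usual strong law then shows that, almost surely, for all large $k$,
$$\prod_{i\le k,\ j_i>N}j_i\le e^{\varepsilon k}.\tag{2}$$

Let $U_k$ be the set of values of $S_k$ compatible with (2). Such a value is determined by the numbers of occurrences of $z_1,\dots,z_N$ and by the list of the remaining indices. The number of finite lists of integers $\ge2$ with product at most $e^{\varepsilon k}$ is at most
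$$e^{2\varepsilon k}\sum_{l\ge0}\Big(\sum_{j\ge2}j^{-2}\Big)^l\le3e^{2\varepsilon k}.$$
Hence $|U_k|\le3(k+1)^Ne^{2\varepsilon k}$, and
$$q^*(S_k\in U_k,\ L_k<e^{-3\varepsilon k})\le3(k+1)^Ne^{-\varepsilon k}.$$
By Borel-Cantelli, $e^{-3\varepsilon k}\le L_k\le1$ for all large $k$. Let $\varepsilon\to0$ along a sequence.

QED.

Let $J(C)$ be the closed interval from $\inf_Cm(p)$ to $\sup_Cm(p)$. Let $J_k^\delta$ be the smallest closed interval containing every $J(C)$, $C\in\mathcal U$, that comes within $\delta$ of the observed $S_k$.

**Theorem 1 (Strong Law of Large Numbers after Updating)** Let the draws be generated by a product $q^*$ whose factors lie in a member of $\mathcal U$ of finite entropy. Then, $q^*$-almost surely, for every $\delta>0$, every $c<2\delta^2/(b-a)^2$ and all large $k$,
$$P\big(\text{all accumulation points of }\{S_n\}\text{ lie in }J_k^\delta\ \big|\ S_k\big)\ge1-e^{-ck}.$$

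[Nothing is assumed about the other members of $\mathcal U$.]

**Proof.** Let $A$ be the event in the statement, $B$ the conditioning event, and $q$ a product with factors in $C\in\mathcal U$. If $J(C)$ comes within $\delta$ of the observed average, then $q(A^c)=0$ by Kolmogorov's strong law. Otherwise $q(B)\le\exp(-2k\delta^2/(b-a)^2)$ by the inequality of Hoeffding(1963). So $\bar P(A^c\cap B)$ obeys this last bound. By Lemma 1, $\bar P(B)\ge L_k=e^{-o(k)}$. Divide.

QED.

From now on we consider experiment (1). "Almost surely" refers to iid draws from a true distribution $p^*$, with mean $\mu$.

**Theorem 2 (Learning the Long-Run Average: the Entropy Criterion)**

(i) If $H(p^*)<\infty$ and $C$ is any set containing $p^*$, then almost surely:

(ia) for every $\delta>0$, $Q(\{S_n\}\text{ converges to a limit within }\delta\text{ of }\mu\mid S_k)\to1$;

(ib) $\sup\{|m(p)-\mu|:p\in C,\ R_k(p)\ge1/2\}\to0$;

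(ic) if $Z_k$ is the average of $X_{k+1},\dots,X_{k+n}$, with $n$ fixed, all accumulation points of $\underline E[Z_k|S_k]$ and $\overline E[Z_k|S_k]$ lie within $(b-a)\sqrt{\pi/(8n)}$ of $\mu$.

(ii) If $H(p^*)=\infty$, there is a set $C\ni p^*$ of distributions on a larger bounded interval for which (ia) and (ib) fail almost surely.

[Maximum likelihood updating keeps the distributions with $R_k(p)=1$ and takes the least of their means. By (ib), the conjecture holds for that rule, whenever it is defined and the entropy is finite. The set built in (ii) is not convex.]

**Proof.** (i) Lemma 1, Hoeffding's inequality and $S_k\to\mu$ give, for every $\delta>0$,
$$\sup\{R_k(p):p\in C,\ |m(p)-\mu|>\delta\}\to0 .$$
This proves (ib). With (1) and the usual strong law, it proves (ia). With (1) and Hoeffding's inequality, it gives, uniformly in $t\ge0$,
$$\bar Q(Z_k>\mu+\delta+t\mid S_k)\le\exp(-2nt^2/(b-a)^2)+o(1).$$
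Integrating in $t$ and letting $\delta\to0$ gives the upper bound in (ic) for $\overline E$. The lower bound for $\underline E$ is symmetric. Finally $\underline E\le\overline E$, since $\bar Q(\cdot|B)$ is subadditive.

(ii) Let $t_k=1-\sup\{p^*(V):|V|\le4^k\}$. If $\sum t_k$ were finite, $p^*$ would be purely atomic, with $\sum p^*(z_j)\log j<\infty$ for the listing by decreasing mass. So $\sum t_k=\infty$.

At most $4^k$ values of $S_k$ have probability $4^{-k}$ or more. Given the first $k-1$ draws, distinct values of $X_k$ give distinct values of $S_k$. Hence the conditional probability that $L_k<4^{-k}$ is at least $t_k$. By Lévy's conditional Borel-Cantelli lemma, $L_k<4^{-k}$ infinitely often.

Put $z=2\mu-2-b$. Let $C$ consist of $p^*$ and, for each $s\in[a,b]$, the distribution placing mass $1/2$ on each of $s$ and $z$. The added distributions have mean at most $\mu-1$, and they ensure that $\bar Q(S_k=s)\ge2^{-k}$. So $R_k(p^*)<2^{-k}$ infinitely often. At those times (ib) is violated, and by (1) the updated probability that $\lim S_n\le\mu-1$ is at least $1-2^{-k}$.

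QED.

The bound in (ic) is small for a portfolio of many future tickets. For a single ticket we need the exact limit, which will have the following form.

**Definition** Let $\Gamma$ be a set of distributions and $w:\Gamma\to(0,1]$ a weight function with supremum 1. Put
$$u(t)=\sup_{\Gamma}w(p)F_p(t),\qquad v(t)=\sup_\Gamma w(p)(1-F_p(t)),$$
$$e_-=b-\int_a^bu(t)\,dt,\qquad e_+=a+\int_a^bv(t)\,dt .$$

The next lemma is the key step. It rests on the classical identity of Hoeffding (see Lehmann(1966)),
$$\sigma(p)^2=2\iint_{a<s<t<b}F_p(s)(1-F_p(t))\,ds\,dt.\tag{3}$$

**Lemma 2** Suppose that all members of $\Gamma$ have mean $\mu$. Then $e_-\le\mu\le e_+$. Moreover:

(i) if $w(p_0)=1$, then $e_-=\mu$ if and only if $w(p)F_p\le F_{p_0}$ for all $p\in\Gamma$;

(ii) if $\sigma_0=\inf_\Gamma\sigma(p)>0$ and $w(p)\ge\sigma_0/\sigma(p)$ on $\Gamma$, then $e_-=e_+$ if and only if $\Gamma$ is a singleton.

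**Proof.** For every $p\in\Gamma$ we have $\int_a^bF_p=b-\mu$. Letting $w(p)\to1$ gives $e_-\le\mu$, and symmetrically $\mu\le e_+$. In (i), $u\ge F_{p_0}$, so $e_-=\mu$ exactly when $u=F_{p_0}$ almost everywhere. Right continuity turns this into the stated condition.

In (ii), the case of a singleton is clear. Conversely, suppose $e_-=e_+$. Since $u+v\ge1$ and $e_+-e_-=\int(u+v-1)$, we have $v=1-u$ almost everywhere. Take $p_n\in\Gamma$ with $\sigma(p_n)\to\sigma_0$, so that $w(p_n)\to1$. The inequalities $w(p_n)F_{p_n}\le u$ and $w(p_n)(1-F_{p_n})\le1-u$ show that $F_{p_n}\to u$ almost everywhere. By (3),
$$\sigma_0^2=2\iint_{s<t}u(s)(1-u(t)).$$
As $u$ is monotone and $\sigma_0>0$, there is a nondegenerate interval on which $0<u<1$.

Now take any $p\in\Gamma$ and write $w=w(p)$. Then
$$\sigma_0^2\le w^2\sigma(p)^2=2\iint_{s<t}wF_p(s)\cdot w(1-F_p(t))\le2\iint_{s<t}u(s)(1-u(t))=\sigma_0^2 .$$
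So the two integrands agree almost everywhere. On the interval where $0<u<1$, this forces both $wF_p=u$ and $w(1-F_p)=1-u$ almost everywhere. Adding these, $w=1$. Then $F_p\le u$ and $1-F_p\le1-u$ almost everywhere on $[a,b]$, so $F_p=u$ almost everywhere. This determines $p$.

QED.

Suppose now that the payoffs are $x_0<\dots<x_r$, with $r\ge1$. Call a distribution *positive* if it charges all of them. The differences $x_j-x_0$ generate an additive group with a basis $\lambda_1,\dots,\lambda_d$, which is linearly independent over the rationals. Write
$$x_j=x_0+\lambda\cdot y_j,\qquad y_j\in\mathbb Z^d .$$
Then $y_0=0$ and the $y_j$ generate $\mathbb Z^d$. Integer payoffs have $d=1$. The case $d=r$ is that of rationally independent differences.

Put $Y_i=y_j$ when $X_i=x_j$. Observing $S_k$ is the same as observing the average $\bar Y_k$ of $Y_1,\dots,Y_k$. Let $M(p)$ be the mean of $Y_1$ under $p$, and $D(p)$ the determinant of its covariance matrix.

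We use the standard exponential tilting of Cramér, as in Bahadur and Ranga Rao(1960). For positive $p$ and $y$ interior to the convex hull of the $y_j$, let
$$I(p,y)=\max_{\theta\in\mathbb R^d}\Big\{\theta\cdot y-\log\sum_jp_je^{\theta\cdot y_j}\Big\}.$$
The maximizer $\theta$ is unique and smooth in $(p,y)$. The distribution $p^y$ proportional to $p_je^{\theta\cdot y_j}$ has $M(p^y)=y$. Also $I\ge0$, with equality exactly when $y=M(p)$, in which case $p^y=p$.

**Theorem 3 (Exact Limit of the Updated Beliefs)** Let $C$ be a compact convex set of positive distributions. Let $p^*$ be positive, not necessarily in $C$, and put $y^*=M(p^*)$. Let $\Gamma$ be the set of minimizers of $I(\cdot,y^*)$ on $C$, and let
$$w(p)=\Big(\min_{p'\in\Gamma}D(p'^{\,y^*})\Big/D(p^{y^*})\Big)^{1/2}.$$
Suppose that $y^*$ is interior to $M(C)$, or that $\Gamma$ is a singleton. Then almost surely, for every event $A$ that depends on finitely many draws,
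$$\bar Q(A^{(k)}|S_k)\to\max_{p\in\Gamma}w(p)\,p^\infty(A).$$
In particular, $\underline E[X_{k+1}|S_k]\to e_-$ and $\overline E[X_{k+1}|S_k]\to e_+$.

If $p^*\in C$, the same limits hold almost surely along a common random subsequence, without the interiority or singleton assumption.

[If $y^*\in M(C)$, then $\Gamma=\{p\in C:M(p)=y^*\}$ and $p^{y^*}=p$ on $\Gamma$. If in addition $d=1$, then $w(p)=\min_\Gamma\sigma/\sigma(p)$.]

**Proof.** We first record the form of the local limit theorem that we need. Let $\pi_k\to\pi$ be positive distributions with $kM(\pi_k)\in\mathbb Z^d$. By Fourier inversion,
$$\pi_k^\infty(\bar Y_k=M(\pi_k))=(2\pi)^{-d}\int_{[-\pi,\pi]^d}\psi_k(t)^k\,dt,$$
where $\psi_k$ is the characteristic function of $Y_1-M(\pi_k)$, and $\pi$ in the constant and in the limits of integration is the usual number. We have
$$1-|\psi_k(t)|^2=\sum_{j,l}\pi_{k,j}\pi_{k,l}\big(1-\cos t\cdot(y_j-y_l)\big)\ge c|t|^2$$
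on the cube, with $c>0$ independent of $k$, because $y_0=0$ and the $y_j$ generate $\mathbb Z^d$. Rescale $t$ by $\sqrt k$ and apply dominated convergence. The probability is then asymptotic to $(2\pi k)^{-d/2}D(\lim\pi_k)^{-1/2}$.

Fix a sample path on which the observed values $\eta_k$ of $\bar Y_k$ tend to $y^*$. Tilting gives
$$p^\infty(\bar Y_k=\eta_k)=e^{-kI(p,\eta_k)}\,(p^{\eta_k})^\infty(\bar Y_k=\eta_k).$$
Since $C$ is compact, the preceding paragraph yields, uniformly in $p\in C$,
$$p^\infty(\bar Y_k=\eta_k)=(1+o(1))\,(2\pi k)^{-d/2}D(p^{y^*})^{-1/2}e^{-kI(p,\eta_k)}.$$
Put $\Delta_k(p)=k[I(p,\eta_k)-\min_CI(\cdot,\eta_k)]$. For continuous $f\ge0$ on $C$, put
$$N_k(f)=\max_Cf(p)D(p^{y^*})^{-1/2}e^{-\Delta_k(p)},\qquad N(f)=\max_\Gamma f(p)D(p^{y^*})^{-1/2}.$$
By (1), $\bar Q(A^{(k)}|S_k)=(1+o(1))N_k(f)/N_k(1)$ with the polynomial $f(p)=p^\infty(A)$. It suffices to show that $N_k(f)\to N(f)$ for every $f$.

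We have $\Delta_k\ge0$, and $\Delta_k\to\infty$ uniformly outside each neighbourhood of $\Gamma$. Hence $\limsup N_k(f)\le N(f)$. For the reverse inequality we need, for each $p\in\Gamma$, points $p_k\to p$ of $C$ with $\Delta_k(p_k)\to0$.

If $\Gamma$ is a singleton, take $p_k$ to minimize $I(\cdot,\eta_k)$.

If $M(C)$ contains the closed ball of radius $\rho$ about $y^*$, let $\varepsilon_k=|\eta_k-y^*|/\rho$. Take $p_k=p$ when $\varepsilon_k=0$. Otherwise choose $p_k'\in C$ with $M(p_k')=y^*+(\eta_k-y^*)/\varepsilon_k$, and take $p_k=(1-\varepsilon_k)p+\varepsilon_kp_k'$ for large $k$. Then $M(p_k)=\eta_k$, so $\Delta_k(p_k)=0$.

Finally, let $p^*\in C$. By the central limit theorem, for each $\varepsilon>0$ the inequality $\sqrt k|\bar Y_k-y^*|<\varepsilon$ holds infinitely often with positive probability. By Kolmogorov's zero-one law, $\liminf\sqrt k|\bar Y_k-y^*|=0$ almost surely. Along a subsequence attaining this value, take $p_k=p$. Since $I(p,\cdot)$ is smooth and has its minimum 0 at $y^*$, we get $\Delta_k(p)=O(k|\eta_k-y^*|^2)\to0$.

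QED.

Return to the urn of the introduction. The mean 0 is interior to $[-1/4,1/4]$, and $\Gamma$ consists of the distributions $(s/2,1-s,s/2)$ with $1/2\le s\le3/4$. The variance is $s$, so the weight is $(2s)^{-1/2}$. Therefore $u=\sqrt6/8$ on $[-1,0)$ and $u=3/4$ on $[0,1)$. This gives
$$e_-=(2-\sqrt6)/8,\qquad e_+=(\sqrt6-2)/8 .$$
The conjecture is thus false. The decision maker becomes sure of the long-run average, yet her buying and selling prices for the next ticket stay apart. We can say exactly when this happens.

**Theorem 4 (When the Uncertainty Disappears)** Let the payoffs be $x_0<\dots<x_r$.

(i) If $d=r$, then for every set $C$ and every $p^*\in C$, both $\underline E[X_{k+1}|S_k]$ and $\overline E[X_{k+1}|S_k]$ tend to $\mu$ almost surely.

(ii) If $d<r$, there is a compact convex set $C$ of positive distributions such that, for every $p^*\in C$, almost surely $\liminf\underline E[X_{k+1}|S_k]<\mu$.

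In (iii) and (iv), let $d=1$ and let $C$ be a compact convex set of positive distributions.

(iii) Let $p^*\in C$. If no other member of $C$ has mean $\mu$, both expectations tend to $\mu$ almost surely. Otherwise, almost surely, their difference does not tend to 0. Hence the uncertainty disappears with $Q$-probability one if and only if $m$ is one-to-one on $C$, which requires $C$ to be a point or a segment.

(iv) Suppose that $C$ has a least member $p_-$ and a greatest member $p_+$ for first order stochastic dominance, and let $p^*$ be positive. Almost surely, both expectations tend to $m(p_-)$ if $\mu\le m(p_-)$, and to $m(p_+)$ if $\mu\ge m(p_+)$. In between, they tend to the values $e_-$ and $e_+$ of Theorem 3.

[The core of a convex non-additive probability has such members, by Shapley(1971). Binomial trials have $d=r=1$, and (iv) then gives the three cases of Dow and Werlang's Theorem 6, for probabilities strictly between 0 and 1.]

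**Proof.** (i) Here $y_1,\dots,y_r$ form a basis, so $S_k$ determines the frequency of each outcome. These frequencies tend to $p^*$. By Hoeffding's inequality and Lemma 1, $R_k\to0$ uniformly outside each neighbourhood of $p^*$. Since $\sup R_k=1$, formula (1) gives the result.

(ii) The $r+1$ vectors $\hat y_j=(1,y_j)$ span $\mathbb R^{d+1}$ and are linearly dependent. Choose a minimal dependent set of indices $Z$, with relation $\sum_Zv_j\hat y_j=0$, and put $v_j=0$ off $Z$. Choose further indices $W$ so that $Z\cup W$ has $d+2$ elements and spans. Let $i=\min Z$, and take $v_i>0$. Since $\sum v_j(x_j-x_i)=0$, there is another $i'\in Z$ with $v_{i'}>0$.

We have $D(p)=\det\sum_jp_j\hat y_j\hat y_j^{\top}$, which extends $D$ to a homogeneous polynomial. The bases inside $Z\cup W$ are obtained by deleting one element of $Z$. So, for a vector $\alpha$ supported on $Z\cup W$, the Cauchy-Binet formula gives
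$$D(\alpha)=D_Z(\alpha)\prod_{j\in W}\alpha_j,\qquad D_Z(\alpha)=\sum_{l\in Z}c_l\prod_{j\in Z\setminus\{l\}}\alpha_j,\qquad c_l>0 .$$
Set $\alpha_i=0$, $\alpha_{i'}=\varepsilon$, and $\alpha_j=2|v_j|$ on the rest of $Z$. Then $D_Z(\alpha)$ is positive and tends to 0 with $\varepsilon$, while $D_Z(\alpha+v)$ has a positive limit. Fix $\varepsilon$ so that $\rho=D_Z(\alpha)/D_Z(\alpha+v)$ lies in $(0,1)$.

Now change $\alpha$ by giving mass $\gamma$ to $i$ and to each index of $W$, and mass $\gamma'$ to each index outside $Z\cup W$. Let $\gamma'\to0$ and then $\gamma\to0$. We get
$$D(\alpha)/D(\alpha+v)\to\rho,\qquad\sum_{j\le i}\alpha_j\to0,\qquad\sum_{j\le i}(\alpha_j+v_j)\to v_i>0 .$$
The vectors $\alpha$ and $\alpha+v$ have the same total mass. Normalizing them, for suitable $\gamma$ and $\gamma'$, gives positive distributions $p$ and $p'$ with
$$M(p)=M(p'),\qquad D(p)<D(p'),\qquad\big(D(p)/D(p')\big)^{1/2}F_{p'}(x_i)>F_p(x_i).$$
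Let $C$ be the segment joining them, so that $\Gamma=C$ for every $p^*\in C$. The covariance matrix is affine along $C$, so $\log D$ is concave there and is least at $p$. Thus $w(p)=1$, and Lemma 2(i) gives $e_-<\mu$. The last part of Theorem 3 concludes.

(iii) Here $\Gamma=\{p\in C:m(p)=\mu\}$ and $w=\sigma_0/\sigma$. If $\Gamma$ is a singleton, apply Theorem 3. If not, $e_-<e_+$ by Lemma 2(ii), and the last part of Theorem 3 applies. Finally, an affine real function can be one-to-one only on a convex set of dimension at most one.

(iv) Take $\lambda>0$, so that $y_j$ increases with $j$. If $\mu=m(p_+)$, then $\Gamma=\{p_+\}$, since all other members have a smaller mean. If $\mu>m(p_+)$, the maximizer $\theta$ in $I(p_+,y^*)$ is positive. Every other $p\in C$ then has a strictly smaller value of $\sum p_je^{\theta y_j}$, so $I(p,y^*)>I(p_+,y^*)$. Again $\Gamma=\{p_+\}$. The case $\mu\le m(p_-)$ is symmetric, and in the remaining case $y^*$ is interior to $M(C)$. Apply Theorem 3.

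QED.

The positive answer in (i) depends on reading the whole frequency table from the digits of a single number. If the average is rounded, the arithmetic of the payoffs ceases to matter, and we can dispense with finiteness, positivity and compactness. Let $\Phi$ be the standard normal distribution function and $g(t)=2\Phi(t/2)-1$.

**Theorem 5 (Arbitrary Bounded Variables with a Rounded Average)** Let $C$ be any convex set of distributions on $[a,b]$. Let $\mu$ be interior to $m(C)$, put $\Gamma=\{p\in C:m(p)=\mu\}$, and assume that $\sigma_0=\inf_\Gamma\sigma(p)>0$. Let $B_k$ be the event that $S_k$ lies in an interval with midpoint $c_k\to\mu$ and length $\ell_k\to0$. Assume that $k\ell_k\to\infty$ and $\sqrt k\,\ell_k\to\kappa\in[0,\infty]$. Define
$$w(p)=\begin{cases}\sigma_0/\sigma(p)&\text{if }\kappa=0,\\ g(\kappa/\sigma(p))\big/g(\kappa/\sigma_0)&\text{if }0<\kappa<\infty,\\ 1&\text{if }\kappa=\infty.\end{cases}$$
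Then, for every event $A$ that depends on finitely many draws,
$$\bar Q(A^{(k)}|B_k)\to\sup_\Gamma w(p)\,p^\infty(A).$$
The lower and upper expectations of $X_{k+1}$ given $B_k$ tend to $e_-$ and $e_+$. These coincide if and only if $\Gamma$ is a singleton.

[If the decision maker is told which cell of a grid of mesh $\ell_k$ contains $S_k$, then $c_k\to\mu$ almost surely under any true distribution with mean $\mu$.]

**Proof.** Choose $\rho>0$ such that $C$ has members with means $\mu-\rho$ and $\mu+\rho$. Mixing with these members gives two facts. Each $p\in C$ is within total variation distance $|m(p)-\mu|/\rho$ of $\Gamma$. Also, for large $k$, each $p\in\Gamma$ is within $|c_k-\mu|/\rho$ of a member of $C$ with mean $c_k$. Both $\sigma(p)$ and $p^\infty(A)$ are uniformly continuous for this distance. In particular, for small $\delta$, we have $\sigma\ge\sigma_0/2$ on $C_\delta=\{p\in C:|m(p)-\mu|\le\delta\}$.

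Among intervals of a given length, a normal distribution gives most mass to the one centred at its mean. So the Berry-Esseen theorem gives, uniformly on $C_\delta$,
$$p^\infty(B_k)\le g\big(\sqrt k\,\ell_k/\sigma(p)\big)+O(k^{-1/2}),$$
with equality up to $O(k^{-1/2})$ when $m(p)=c_k$. Outside $C_\delta$, $p^\infty(B_k)$ is uniformly exponentially small, by Hoeffding's inequality.

Put $\gamma_k=g(\sqrt k\,\ell_k/\sigma_0)$. Since $k\ell_k\to\infty$, we have $\sqrt k\,\gamma_k\to\infty$, so all the error terms are $o(\gamma_k)$. Moreover, $g(\sqrt k\,\ell_k/\sigma)/\gamma_k$ converges, uniformly for $\sigma\in[\sigma_0/2,b-a]$, to the continuous function of $\sigma$ that defines $w$. Hence
$$\gamma_k^{-1}\sup_Cp^\infty(B_k)\,p^\infty(A)\to\sup_\Gamma w(p)\,p^\infty(A).$$
Here the upper bound follows from the first fact on letting $\delta\to0$, and the lower bound follows from the second. Taking $A$ to be the whole space gives $\bar Q(B_k)/\gamma_k\to1$, and (1) yields the stated limit. The expectations converge by bounded convergence.

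Finally, $g$ is concave on $[0,\infty)$ with $g(0)=0$. So $w(p)\ge\sigma_0/\sigma(p)$ in all three cases, and Lemma 2(ii) applies.

QED.

It remains to consider other updating rules. The family of Gilboa and Schmeidler(1993) is indexed by a fixed event $T$:
$$Q_T(A|B)=\frac{Q\big((A\cap B)\cup(T\setminus B)\big)-Q(T\setminus B)}{Q(B\cup T)-Q(T\setminus B)} .$$
The whole space gives the Dempster-Shafer rule. The empty set gives $Q(A\cap B)/Q(B)$, whose failure Dow and Werlang had already noted.

**Theorem 6 (Only Dempster-Shafer Learns in Binomial Trials)** Let the payoffs be 0 and 1. Identify a distribution with its probability of success, and let $C=[p_-,p_+]$ with $0<p_-<p_+<1$. Let $T$ depend on finitely many trials and differ from the whole space. Then, for all but finitely many $p^*\in(p_-,p_+)$, the sequence $Q_T(X_{k+1}=1|S_k)$ converges almost surely to a limit different from $p^*$.

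**Proof.** Fix a path with $S_k\to p^*$. Let $B$ be the conditioning event and $L_k(p)=p^\infty(B)$. Uniformly on $C$, we have $L_k\to0$ and $k^{-1}\log L_k(p)\to-K(p)$. Here $K(p)$ is the relative entropy of $p^*$ with respect to $p$. It is strictly convex in $p$ and vanishes only at $p^*$. For $p\ne p'$, the equation $K(p)=K(p')$ holds for at most one value of $p^*$.

If $T$ is empty, the update is $\min_CpL_k(p)/\min_CL_k(p)$. Unless $K(p_-)=K(p_+)$, both minimizers tend to the endpoint where $K$ is larger, and so does the ratio.

Otherwise, $h(p)=p^\infty(T)$ is a polynomial with $0<h<1$ on $(0,1)$ and $h(0)\in\{0,1\}$, so it is not constant. Let $Z$ be its finite set of minimizers on $C$, and $h_0$ its minimum there. There are $c>0$ and $N$ such that $h(p)-h_0\ge c\,\mathrm{dist}(p,Z)^N$ on $C$. Excluding finitely many $p^*$, we may assume that $p^*\notin Z$ and that $K$ has a unique minimizer $z$ on $Z$. Then $L_k(z')=o(L_k(z))$ for all other $z'\in Z$.

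Given $B$, the positions of the successes are uniformly distributed, whatever $p$ is. Hence $p^\infty(T\cap B)=\tau_kL_k(p)$, where $\tau_k$ does not depend on $p$ and tends to $\tau=h(p^*)\in(0,1)$. The three quantities defining $Q_T(X_{k+1}=1|B)$ are therefore
$$\min_C\big[h(p)+(\varphi(p)-\tau_k)L_k(p)\big],\qquad\text{with }\varphi(p)=p,\ 0,\ 1 .$$
Since $L_k\to0$ uniformly, the minimizers approach $Z$. Near $Z$ the function $L_k$ is exponentially small, so the minimizers are exponentially close to $Z$. The derivative of $\log L_k$ is $O(k)$ on $C$. Thus each minimum equals
$$h_0+\min_{z'\in Z}(\varphi(z')-\tau)L_k(z')+o(L_k(z)).$$
If $Z=\{z\}$, the update tends to $z\ne p^*$. If $Z$ has other points, the minimum is $h_0+(\min\{\varphi(z)-\tau,0\}+o(1))L_k(z)$, and the update tends to $\min\{z/\tau,1\}$. This equals $p^*$ only if $p^*h(p^*)=z$, which has finitely many solutions for each $z\in Z$.

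QED.

Some questions remain open. We do not know whether the set in Theorem 2(ii) can always be chosen convex. Theorem 3 does not cover distributions that give zero probability to some outcome, although Theorem 5 does when the average is rounded. Theorem 6 leaves aside the rules whose event $T$ depends on infinitely many trials.
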